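\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}

\title{Non-Existence of Posterior Moments for Weighting Estimators in the Linked Bayesian Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the posterior mean and variance produced by the Linked Bayesian Bootstrap exist. For an inverse probability weighted treatment effect with a logistic propensity score, we find the exact tail index of the posterior for every non-separated data set in general position. The tails become heavier as the sample grows. With $q\ge2$ coefficients and bounded continuous covariates, $n^{q-1}$ times the index converges to an exponential law, and Gaussian covariates change only a logarithmic factor. Almost surely, therefore, every absolute posterior moment is infinite for all large $n$, even in a randomized trial, although the posterior is asymptotically normal. We also explain why simulation does not reveal this. The Monte Carlo mean and variance of $B$ draws agree with the normal limit below the threshold $\log B=R_*n\log n$ and diverge above it, where $R_*$ is the smallest error rate of a linear classifier of treatment.
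\end{abstract}

\section{Introduction}

A posterior distribution is usually reported through its mean, its variance and a credible interval. A Bernstein--von Mises theorem justifies the interval, but it concerns convergence in distribution and leaves the other two summaries open. In a regular parametric model the likelihood controls the tails, and more moments become available as data accumulate. A posterior computed by the Bayesian bootstrap \citep{Rubin1981,Newton1994} is the image of a Dirichlet vector under a nonlinear map, and its tails depend on the behavior of that map near the boundary of the simplex.

The Linked Bayesian Bootstrap of \citet{Stephens2023} uses one Dirichlet vector both to refit a propensity score and to compute a treatment effect. \citet{Sabbagh2026} prove that the resulting posterior has the same normal limit as the frequentist two-step estimator. When the propensity model is correct, the variance of this limit is no larger than the one obtained with a fixed plug-in. They illustrate this by tabulating posterior means and variances for weighting estimators. The aim of this paper is to determine whether those means and variances exist. We find that in large samples they do not. The cause is neither a failure of positivity nor separation of the data: a single closely matched pair of treated and untreated subjects can be enough.

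In section \ref{Background} we describe the procedure and review earlier work. In section \ref{Fixed} we compute the tail index for a fixed sample. Section \ref{Asymptotics} gives its limit law, and the number of posterior draws at which Monte Carlo summaries break down. Section \ref{Examples} contains examples. Assumptions and proofs are in the supplementary material.

\section{Bootstrap Posteriors for Weighting Estimators}\label{Background}

Let $O_i=(Y_i,X_i,Z_i)$, $i=1,\ldots,n$, consist of an outcome, covariates in $\R^q$ and a binary treatment, and put $e_0(x)=P_O(Z=1\mid X=x)$. We write $P_W$ and $\E_W$ for probability and expectation over $w\sim\text{Dir}(1,\ldots,1)$ with the data held fixed. The Euclidean norm is $|\cdot|$, the unit sphere of $\R^q$ is $\Sp$, and $t^\pm=\max(\pm t,0)$.

\subsection{The Linked Bayesian Bootstrap}

The working model is $e(x;h)=\expit(h^\top x)$, which need not be correct. In terms of the signed covariates
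\[
A_i=(2Z_i-1)X_i,
\]
the fitted probability of the treatment received is $\expit(A_i^\top h)$, and its reciprocal is $1+\exp(-A_i^\top h)$. Let $l(t)=\log(1+e^{-t})$, and let $a_i=a(O_i)$ and $b_i=b(O_i)$ for given real functions $a$ and $b$. Define
\begin{equation}\label{target}
h(w)=\operatorname*{argmin}_{h\in\R^q}\sum_{i=1}^n w_i\,l(A_i^\top h),
\qquad
\theta(w)=\sum_{i=1}^n w_i\left[a_i+b_i\exp\{-A_i^\top h(w)\}\right].
\end{equation}
The choice $a=b=(2Z-1)Y$ gives the inverse probability weighted (IPW) average treatment effect,
\begin{equation}\label{ipw}
\theta(w)=\sum_{i=1}^n w_i\left\{\frac{Z_iY_i}{e(X_i;h(w))}-\frac{(1-Z_i)Y_i}{1-e(X_i;h(w))}\right\}.
\end{equation}
The augmented IPW estimator with a fixed outcome regression also has the form \eqref{target}, with $b$ a signed residual. The average treatment effect on the treated (ATT) is $\theta(w)/\sum_i w_iZ_i$, with $a=ZY$ and $b=-(1-Z)Y$.

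\begin{algo}[Linked Bayesian Bootstrap with Monte Carlo summaries]\label{algo}\leavevmode
\begin{enumerate}
\item For $j=1,\ldots,B$, draw $w^{(j)}\sim\text{Dir}(1,\ldots,1)$ independently, and compute $\theta^{(j)}=\theta(w^{(j)})$.
\item Report $\bar\theta_B=B^{-1}\sum_j\theta^{(j)}$ and $S_B^2=B^{-1}\sum_j(\theta^{(j)}-\bar\theta_B)^2$.
\end{enumerate}
\end{algo}

Let $\hat h_n$ and $\hat\theta_n$ be the values of \eqref{target} at equal weights, and let $h_0$ minimize $\E\,l(A^\top h)$. Put $m(O;h)=a(O)+b(O)e^{-A^\top h}$ and $\psi(O;h)=\expit(-A^\top h)A$, and let $M$ and $U$ be their expected derivatives at $h_0$. Theorem 4.2 of \citet{Sabbagh2026} states that, under regularity conditions, the posterior law of $\sqrt n\{\theta(w)-\hat\theta_n\}$ converges to $\mathcal N(0,V)$, where
\[
V=\text{Var}\left\{m(O;h_0)-MU^{-1}\psi(O;h_0)\right\}.
\]

\subsection{Earlier Work on Moments}

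It is well known that a consistent bootstrap distribution can have an inconsistent variance. \citet{Ghosh1984} show this for the median of a very heavy-tailed population, \citet{Shao1992} restores consistency by truncation, and \citet{Hahn2021} show that bootstrap second moments give conservative inference. In the other direction, \citet{Kato2011} and \citet{Cheng2015} prove moment consistency for M-estimators, the latter for weights that include the Bayesian bootstrap. Cheng's theorem requires quadratic growth of the population criterion over the whole parameter space. The logistic loss on $\R^q$ grows only linearly. \citet{Xu2020} recommend Dirichlet weights for logistic regression because, unlike resampling, they cannot create separation.

In conventional Bayesian binary regression, \citet{Ghosh2018} characterize the existence of posterior means under Cauchy priors. \citet{Karakus2026} find the tail index of every linear functional of the coefficients, by a power-counting argument that ends in a finite minimization. Our Theorem \ref{ThmIndex} is of the same type as theirs. In their setting, however, heavy tails come from the prior and require separated data, whereas here the data are not separated and there is no prior on $h$. We know of no earlier result on the tail index of the posterior \eqref{target}.

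\section{Posterior Tails for a Fixed Sample}\label{Fixed}

\subsection{The Tail Index}

Let $\phi(t)=\min\{1,(1-t)^+\}$ be the ramp loss used in classification; see \citet{Collobert2006}. For $u\in\R^q$, define
\[
N(u)=\sum_{i=1}^n\phi(A_i^\top u),\qquad D(u)=\max_{i:\,b_i\ne0}(-A_i^\top u)-1 .
\]
For a set $J$ of $q$ indices, let $u_J$ solve $A_j^\top u_J=1$ for all $j\in J$. Call $J$ \emph{admissible} if
\[
0\in\conv\{A_i:A_i^\top u_J\le1\},
\]
that is, if the observations with margin at most one are not linearly separable.

\begin{theorem}\label{ThmIndex}
Suppose that the data are in general position and not separated, as stated in Assumption \ref{assfixed}. Let
\begin{equation}\label{kappa}
\kappa_n=\min\left\{\frac{N(u_J)}{D(u_J)}: J\text{ admissible},\ D(u_J)>0\right\},
\end{equation}
with $\min\emptyset=\infty$. If $\kappa_n=\infty$, then $\theta(w)$ is bounded. Otherwise there are constants $c,C>0$, depending on the data, such that
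\[
c\,t^{-\kappa_n}\le P_W\{|\theta(w)|>t\}\le C\,t^{-\kappa_n}(\log t)^q
\]
for all large $t$. In particular, for $p>0$, $\E_W|\theta(w)|^p<\infty$ if and only if $p<\kappa_n$.
\end{theorem}

The proof shows how the large values arise. Multiplying each weight $w_i$ by $\exp\{-s\phi(A_i^\top u_J)\}$ moves the fitted coefficient to $su_J+O(1)$. Weights of this size have probability of order $e^{-sN(u_J)}$. The worst misclassified subject has its Dirichlet weight reduced by the factor $e^{-s}$, but its inverse propensity score increases faster, and their product is of order $e^{sD(u_J)}$.

Two extensions are immediate. With $\text{Dir}(\alpha,\ldots,\alpha)$ weights, the same proof gives the index $\alpha\kappa_n$. For the ATT, the denominator $\sum_iw_iZ_i$ is at most one and has negative moments of all orders below $n_1=\sum_iZ_i$. By H\"older's inequality, the supremum $\kappa_n'$ of the orders of its finite absolute moments satisfies
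\begin{equation}\label{att}
1/\kappa_n\le1/\kappa_n'\le1/\kappa_n+1/n_1 .
\end{equation}

\subsection{An Illustrative Model}

Consider \eqref{ipw} with $X_i=(1,x_i)^\top$, distinct $x_i$ and nonzero outcomes. Take first $n=3$, $x=(-1,0,1)$ and $Z=(1,0,1)$. The three sets $J$ give the margins $(1,1,-3)$, $(-3,1,1)$ and $(1,-1,1)$. Hence $\kappa_3=1/2$, and there is no posterior mean.

In a sample of any size, suppose that $x_j$ lies between $x_i$ and $x_k$, and that $Z_i=Z_k\ne Z_j$. Then $J=\{j,k\}$ is admissible, and subject $i$ has margin $-1-2|x_j-x_i|/|x_k-x_j|$. Therefore
\[
\kappa_n\le\frac{(n-2)\,|x_k-x_j|}{2\,|x_j-x_i|}.
\]
With a continuous covariate, the closest treated and untreated subjects are at a distance of order $n^{-2}$. This suggests an index of order $1/n$, which the next section confirms.

\section{Asymptotic Results}\label{Asymptotics}

We now take the data to be i.i.d., with $q\ge2$ and continuous sub-Gaussian covariates, with or without an intercept (Assumption \ref{assdesign}). Let
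\[
R(\omega)=P_O(A^\top\omega<0),\qquad R_*=\min_{\omega\in\Sp}R(\omega).
\]
Thus $R(\omega)$ is the error rate when treatment is predicted from the sign of $\omega^\top X$. We have $R_*\ge\E\min\{e_0(X),1-e_0(X)\}>0$, and the first inequality is an equality if the logistic model is correct.

\subsection{Procedures Without Linking}\label{Unlinked}

Inverse weighting does not by itself produce heavy posterior tails. If $h(w)$ is replaced by a fixed plug-in value, then $\theta(w)$ is a convex combination of $n$ fixed numbers and is bounded.

Nor does propagating uncertainty about $h$ in the conventional way. Suppose that $h$ is drawn, independently of $w$, from its parametric posterior under a bounded prior density. The likelihood is at most $\exp\{-\sum_i(A_i^\top h)^-\}$, and $|\theta|\le C\exp\{\max_i(A_i^\top h)^-\}$. Moments are therefore finite for all orders below
\[
\min_{\omega\in\Sp}\frac{\sum_i(A_i^\top\omega)^-}{\max_i(A_i^\top\omega)^-},
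\]
which is of order $n$ for bounded covariates. \citet{Epifani2008} make calculations of this kind for case-deletion weights.

\subsection{Linked Bayesian Bootstrap: The Limit Law of the Tail Index}

Let $\mu_{\omega,0}$ be the conditional law of $A$ given $A^\top\omega=0$, multiplied by the density of $A^\top\omega$ at zero. An explicit version is given in the supplementary material. For $x=(x_1,\ldots,x_q)\in(\R^q)^q$, let $\Delta(x)$ be the $(q-1)$-dimensional volume of the simplex $\conv(x)$, and define
\[
\gamma(\omega)=\frac1q\int\Delta(x)\,\one\{0\in\conv(x)\}\,\mu_{\omega,0}^{\otimes q}(dx).
\]
The limit also involves the largest of the values $-A_i^\top\omega$ with $b_i\neq0$, which Assumption \ref{assextreme} requires to behave like $\beta_nH(\omega)$. For the IPW effect with $Y\ne0$ almost surely, this holds in the following two cases.
\begin{enumerate}
\item For bounded covariates, $\beta_n=1$ and $H(\omega)=\max\{|x^\top\omega|:x\in\text{supp}(X)\}$.
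\item For Gaussian covariates and a logistic $e_0$, $\beta_n=\sqrt{2\log n}$ and $H(\omega)^2=\text{Var}(X^\top\omega)$.
\end{enumerate}

\begin{theorem}\label{ThmLimit}
Under Assumptions \ref{assdesign} and \ref{assextreme}, the constant
\[
\Lambda=\int_{\Sp}\frac{H(\omega)\gamma(\omega)}{R(\omega)}\,d\omega
\]
is finite and positive, where $d\omega$ is surface measure, and the following hold.
\begin{enumerate}
\item[(a)] For every $t>0$,
\[
P_O\left(n^{q-1}\beta_n\kappa_n>t\right)\longrightarrow e^{-\Lambda t}.
\]
\item[(b)] For every $p>0$ there is $c_p>0$ such that $P_O(\kappa_n>p)\le\exp(-c_pn^{1-1/q})$ for all large $n$. Consequently, almost surely, for every $p>0$,
\[
\E_W|\theta(w)|^p=\infty\quad\text{for all sufficiently large }n .
\]
\end{enumerate}
\end{theorem}

By \eqref{att}, both conclusions pass from the numerator of the ATT to the ATT itself. The comparison with the plug-in method thus depends on which variance is meant. Under a correct model, linking does not increase the variance of the limit law. It nevertheless turns a finite posterior second moment into an infinite one, and each additional covariate reduces the order of the tail index by a further factor of $n$.

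\subsection{Monte Carlo Summaries}

The simulations of \citet{Sabbagh2026} show values of $nS_B^2$ close to $V$. To reconcile them with Theorem \ref{ThmLimit}, we need the mass of the tail as well as its index.

\begin{theorem}\label{ThmMC}
Let $\theta(w)$ be the IPW effect \eqref{ipw}. Under Assumptions \ref{assdesign} and \ref{assoutcome}, the following hold.
\begin{enumerate}
\item[(a)] For $0<\alpha<q$,
\[
\frac{\log P_W\{|\theta(w)|>\exp(n^\alpha)\}}{n\log n}\longrightarrow-\alpha R_*\quad\text{in probability}.
\]
\item[(b)] For $0<\alpha<1$, every posterior moment of $\sqrt n\{\theta(w)-\hat\theta_n\}\one\{|h(w)|\le n^\alpha\}$ converges almost surely to the corresponding moment of $\mathcal N(0,V)$.
\item[(c)] Let $B=B_n\to\infty$ in Algorithm \ref{algo}. In probability, jointly over data and weights,
\begin{align*}
\sqrt n(\bar\theta_B-\hat\theta_n)\to0\ \text{ and }\ nS_B^2\to V&\qquad\text{if }\ \limsup_n\frac{\log B_n}{n\log n}<R_*,\\
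|\bar\theta_B|\to\infty\ \text{ and }\ S_B^2\to\infty&\qquad\text{if }\ \liminf_n\frac{\log B_n}{n\log n}>R_* .
\end{align*}
\end{enumerate}
\end{theorem}

The threshold $n^{R_*n}$ grows faster than any exponential. With a feasible number of draws, Algorithm \ref{algo} therefore estimates the center and variance of the normal approximation. What fails is the usual reading of its output as an approximation to posterior moments that improves as $B$ increases.

\section{Examples}\label{Examples}

\subsection{One Covariate}

Let $X=(1,\tilde X)^\top$, where $\tilde X$ has density $f$ on $\R$, and consider the IPW effect. Parametrize $\omega=\pm(-x,1)^\top/\sqrt{1+x^2}$. Put $\bar H(x)=\sqrt{1+x^2}\,H(\omega)$, and let $\bar R(x)$ be the error rate of predicting $Z=1$ when $\tilde X>x$. Here $\gamma=2(1+x^2)^{3/2}f^2e_0(1-e_0)$ and $d\omega=dx/(1+x^2)$, so
\[
\Lambda=2\int\frac{f(x)^2\,e_0(x)\{1-e_0(x)\}\,\bar H(x)}{\bar R(x)\{1-\bar R(x)\}}\,dx .
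\]
In a randomized trial with $e_0=1/2$, this is $2\int f^2\bar H$. If $\tilde X$ is uniform on $[0,1]$, then $\bar H(x)=\max(x,1-x)$, and $n\kappa_n$ converges to an exponential law with mean $2/3$. If $\tilde X$ is Gaussian, then $n\sqrt{2\log n}\,\kappa_n$ converges to an exponential law with mean $\sqrt\pi$.

\subsection{Weighting Estimators with Gaussian Confounders}

The design in section 5.2 of \citet{Sabbagh2026} has two Gaussian confounders, a logistic propensity score and Gaussian errors, and it satisfies all our assumptions. For both the average treatment effect and the ATT, the tail index is of order $1/(n\sqrt{\log n})$ if no intercept is fitted, and $1/(n^2\sqrt{\log n})$ if one is. With probability tending to one, the posterior means and variances that label the rows of their Tables 3 and 5 do not exist. For the average treatment effect, Theorem \ref{ThmMC}(c) accounts for the good behavior of the tabulated values. With independent confounders, $h_0^\top X\sim\mathcal N(1,1/8)$ and $R_*\approx0.27$.

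\section{Discussion}

We have determined which moments of the Linked Bayesian Bootstrap posterior exist for weighting estimators, and shown that every moment is eventually lost. This does not contradict the distributional results of \citet{Sabbagh2026}, and credible intervals based on quantiles are unaffected. It does affect the use of the procedure as a fully Bayesian analysis. For any fixed $p>0$ and all large $n$, every point estimate $d$ has infinite posterior expected loss under $|\theta-d|^p$.

There are simple remedies. One is to discard draws with $|h(w)|>\sqrt n$, which for the IPW effect gives the correct limiting moments by Theorem \ref{ThmMC}(b). Another is to normalize the inverse weights within each treatment group, so that the effect is a difference of two weighted means and is bounded. The G-estimator does this automatically when the propensity model has an intercept. It equals $\sum_iv_i(2Z_i-1)Y_i/\sum_iv_iZ_i$ with $v_i=w_i\expit\{-A_i^\top h(w)\}$, and the score equation gives $\sum_iv_iZ_i=\sum_iv_i(1-Z_i)$. Our results do not cover discrete covariates, other link functions, an outcome model refitted in each draw, or a Dirichlet process prior with positive mass.

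\vspace{0.4in}
\appendix
\begin{center}\textsc{Supplementary Material}\end{center}

We write $w_i=\xi_i/\Gamma$, where the $\xi_i$ are independent standard exponential variables and $\Gamma=\sum_i\xi_i$ is independent of $w$. The minimizer $h(w)$ is unchanged if $w$ is replaced by $\xi$. The positive constants $c$ and $C$ may change from line to line.

\begin{assumption}[Assumptions for Theorem \ref{ThmIndex}]\label{assfixed}
We have $n>q$, every $q$ of the vectors $X_1,\ldots,X_n$ are linearly independent, and $0\in\conv\{A_1,\ldots,A_n\}$.
\end{assumption}

\begin{proof}[Proof of Theorem \ref{ThmIndex}]
In this proof, constants may depend on the data. Call a set $K$ of $q+1$ indices a \emph{circuit} if $0\in\conv\{A_i:i\in K\}$. By Carath\'eodory's theorem and general position, any set of the $A_i$ whose convex hull contains $0$ contains a circuit. The vectors of a circuit span $\R^q$ and have a linear dependence with strictly positive coefficients. Hence, for every $h\neq0$, the values $A_i^\top h$, $i\in K$, include both signs. The weighted loss is therefore strictly convex and coercive, and $h(w)$ is well defined. Put
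\[
s(h)=\min_{K\text{ a circuit}}\ \max_{i\in K}A_i^\top h .
\]
This function is Lipschitz and positively homogeneous, and $s(h)\ge c|h|$. The set $\mathcal U=\{u:s(u)\le1\}$ is compact, and $J$ is admissible exactly when $u_J\in\mathcal U$. Also $N(u)\ge1$ for all $u$, so $\kappa_n>0$.

\emph{Step 1: reduction to the points $u_J$.} We show that
\begin{equation}\label{vertex}
D(u)^+\le N(u)/\kappa_n\qquad\text{for all }u\in\mathcal U .
\end{equation}
Fix $u\in\mathcal U$ and let $G=\{i:A_i^\top u\le1\}$. The polyhedron
\[
\mathcal P=\{z:A_i^\top z\le1\text{ for }i\in G,\ A_i^\top z\ge1\text{ for }i\notin G\}
\]
contains $u$ and lies in $\mathcal U$, so it is bounded. On $\mathcal P$ we have $N(z)=\sum_{i\in G}\min(1,1-A_i^\top z)$, which is concave. Thus $D^+-N/\kappa_n$ is convex on $\mathcal P$. Every vertex of $\mathcal P$ is $u_J$ for an admissible $J$, and there this function is nonpositive by \eqref{kappa}. This proves \eqref{vertex}.

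\emph{Step 2: the upper bound.} Define the Lipschitz functions
\[
I_i(h)=\{s(h)-(A_i^\top h)^+\}^+,\qquad I(h)=\sum_iI_i(h).
\]
For $h\ne0$ we have $I(h)=s(h)N\{h/s(h)\}\ge c|h|$.

Let $h=h(w)$ and $v_i=w_i\expit(-A_i^\top h)$. By the score equation, $v/\sum_iv_i$ belongs to the polytope $\{y\ge0:\sum_iy_i=1,\ \sum_iy_iA_i=0\}$. A vertex of this polytope has at most $q+1$ nonzero coordinates, so its support is a circuit. In a convex combination of the finitely many vertices, some vertex has a coefficient bounded away from zero. Hence there is a circuit $K$ with $v_j\ge c\sum_iv_i$ for all $j\in K$. Since $v_j\le\exp(-A_j^\top h)$, it follows that $\sum_iv_i\le Ce^{-s(h)}$. Using $w_i=v_i\{1+\exp(A_i^\top h)\}$ and $w_i\le1$, we obtain
\begin{equation}\label{small}
w_i\le Ce^{-I_i(h(w))},\qquad i=1,\ldots,n .
\end{equation}

Consider a term $w_i\exp(-A_i^\top h)$ with $b_i\ne0$. It is at most one if $A_i^\top h\ge0$. Otherwise $I_i(h)=s(h)$, and the term is at most $C\exp[s(h)D\{h/s(h)\}]$. By \eqref{vertex},
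\begin{equation}\label{thetaI}
|\theta(w)|\le C\exp\{I(h(w))/\kappa_n\}.
\end{equation}
This settles the case $\kappa_n=\infty$.

For any positive $\epsilon_1,\ldots,\epsilon_n$, the independence of $w$ and $\Gamma$ gives
\[
P_W(w_i\le\epsilon_i\text{ for all }i)\,P_W(\Gamma\le1)\le P_W(\xi_i\le\epsilon_i\text{ for all }i)\le\prod_i\epsilon_i .
\]
By \eqref{small} and the Lipschitz property, $P_W\{h(w)\in z+[0,1]^q\}\le Ce^{-I(z)}$ for $z\in\mathbb Z^q$. At most $C(1+y)^q$ lattice points satisfy $I(z)\le y$. Summing over cubes gives $P_W\{I(h(w))\ge y\}\le C(1+y)^qe^{-y}$, and the upper bound follows from \eqref{thetaI}.

\emph{Step 3: the lower bound.} We look for the minimizer in the form of a diverging term plus a bounded residual. A similar decomposition is used by \citet{Soudry2018} for gradient descent on separable data.

Let $u=u_J$ attain \eqref{kappa}, and put $m_i=A_i^\top u$. For $s>0$ and $\eta\in(0,\infty)^n$, consider the weights $\xi_i=\eta_ie^{-s\phi(m_i)}$ and the rescaled score
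\[
F_s(\eta,d)=e^s\sum_i\xi_i\expit\{-A_i^\top(su+d)\}A_i .
\]
As $s\to\infty$, it converges uniformly on compact sets to
\[
F(\eta,d)=\sum_{m_i<0}\eta_iA_i+\sum_{m_i=0}\eta_i\expit(-A_i^\top d)A_i+\sum_{0<m_i\le1}\eta_ie^{-A_i^\top d}A_i .
\]
The set $\{i:m_i\le1\}$ contains a circuit, and every vector is a strictly positive combination of the vectors of a circuit. So there is $\eta^0\in(0,\infty)^n$ with $F(\eta^0,0)=0$.

Let $T=\{i:b_i\ne0,\ -m_i-1=D(u)\}$, which is nonempty and disjoint from $J$. We may assume that $\sum_{i\in T}b_i\eta_i^0\ne0$. Indeed, a small change in one coordinate in $T$ can be compensated in the coordinates in $J$, because $\{A_j:j\in J\}$ is a basis. Choose $\epsilon>0$ so that
\begin{equation}\label{nocancel}
\Big|\sum_{i\in T}b_i\eta_ie^{-A_i^\top d}\Big|\ge c\qquad\text{whenever }|d|\le\epsilon\text{ and }|\eta-\eta^0|\le\epsilon .
\end{equation}

The coefficient of $A_i$ in $F$ is nonincreasing in $A_i^\top d$, and strictly decreasing when $i\in J$. Hence $d^\top F(\eta^0,d)<0$ for $d\ne0$. There is then a compact neighborhood $\mathcal V\subset(0,\infty)^n$ of $\eta^0$, of radius at most $\epsilon$, such that $d^\top F_s(\eta,d)<0$ for $|d|=\epsilon$, $\eta\in\mathcal V$ and all large $s$. By convexity of the loss, $d=h(w)-su$ satisfies $|d|<\epsilon$ for these weights.

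Every $i\notin T$ with $b_i\ne0$ has $-m_i-\phi(m_i)<D(u)$. Therefore, uniformly in $\eta\in\mathcal V$,
\[
\sum_i\xi_ib_ie^{-A_i^\top h(w)}=e^{sD(u)}\Big\{\sum_{i\in T}b_i\eta_ie^{-A_i^\top d}+o(1)\Big\}.
\]
Since $\Gamma\le C$ for these weights and $\sum_iw_ia_i$ is bounded, \eqref{nocancel} gives $|\theta(w)|\ge ce^{sD(u)}$ for large $s$. The vectors $\xi$ with $\eta\in\mathcal V$ form a set of volume $ce^{-sN(u)}$, on which the density of $\xi$ is bounded below. Thus $P_W\{|\theta(w)|\ge ce^{sD(u)}\}\ge ce^{-sN(u)}$ for all large $s$, which is the lower bound.
\end{proof}

\begin{assumption}[Design assumptions for Theorems \ref{ThmLimit} and \ref{ThmMC}]\label{assdesign}
The observations are i.i.d., $q\ge2$, and the following hold.
\begin{enumerate}
\item Either (i) $X$ has a density $f$ on $\R^q$, or (ii) $X=(1,\tilde X^\top)^\top$ and $\tilde X$ has a density $f$ on $\R^{q-1}$.
\item $f(x)\le C\exp(-c|x|^2)$ and $0<e_0<1$. Both $f$ and $e_0$ are continuous almost everywhere on the domain of $f$.
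\end{enumerate}
\end{assumption}

\begin{assumption}[Further assumption for Theorem \ref{ThmLimit}]\label{assextreme}
Let $H_n(\omega)=\max_{i\le n}(A_i^\top\omega)^-\one\{b_i\ne0\}$. There are numbers $\beta_n\ge1$ and a continuous, almost everywhere positive function $H$ on $\Sp$ such that $\sup_\omega|H_n(\omega)/\beta_n-H(\omega)|\to0$ in probability.
\end{assumption}

For bounded covariates with $b\ne0$ almost surely, Assumption \ref{assextreme} holds because the $A_i$ become dense in $\text{supp}(X)\cup-\text{supp}(X)$. Now take Gaussian covariates and a logistic $e_0$, with $b\ne0$ almost surely on $\{Z=0\}$. If $H(\omega)^2=\text{Var}(X^\top\omega)>0$, both $P_O(Z=0,X^\top\omega>t)$ and $P_O(|X^\top\omega|>t)$ equal $\exp\{-t^2/(2H(\omega)^2)+O(t)\}$. This gives pointwise convergence on a dense set with $\beta_n=\sqrt{2\log n}$. The convergence is uniform, since $H_n/\beta_n$ has Lipschitz constant at most $\max_i|X_i|/\beta_n=O_{P_O}(1)$.

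From now on, constants do not depend on $n$ or on the sample. Let $\lambda$ be Lebesgue measure on $\R^q$ in case (i), and on $\{\pm1\}\times\R^{q-1}$ in case (ii). The vector $A$ has a $\lambda$-density $g$ that is continuous almost everywhere and has a Gaussian envelope. The set $\{g>0\}$ is symmetric about the origin.

Put $\tau_\omega=\omega$ in case (i). In case (ii), write $\omega=(\omega_1,\tilde\omega)$, ignore the two points with $\tilde\omega=0$, and put $\tau_\omega=(0,\tilde\omega)/|\tilde\omega|^2$. Let $\lambda_\omega$ be the measure on $\omega^\perp$ for which $(x,\delta)\mapsto x+\delta\tau_\omega$ carries $\lambda_\omega(dx)\,d\delta$ to $\lambda$. In case (i) it is Lebesgue measure. In case (ii) it is $|\tilde\omega|^{-1}$ times Lebesgue measure on two flats of dimension $q-2$. Let $\mu_{\omega,\delta}$ be the image of $g(x+\delta\tau_\omega)\lambda_\omega(dx)$ under $x\mapsto x+\delta\tau_\omega$. Its total mass is the density of $A^\top\omega$ at $\delta$.

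The envelope gives
\begin{equation}\label{slice}
\sup_{\omega}\sup_{|\delta|\le1/2}\int(1+|x|)^q\,\mu_{\omega,\delta}(dx)<\infty .
\end{equation}
In case (ii) with $|\tilde\omega|\le1/2$, the shifted flats are at distance at least $1/(3|\tilde\omega|)$ from the origin, so the envelope absorbs the factor $|\tilde\omega|^{-1}$. It follows from \eqref{slice} that $\gamma$ is bounded, and that
\begin{equation}\label{slab}
P_O(|A^\top\omega|\le t)\le Ct\qquad\text{for all }\omega\in\Sp,\ t>0 .
\end{equation}
In particular $R$ is continuous. Since half-spaces form a Glivenko--Cantelli class, almost surely
\begin{equation}\label{GC}
\left|n^{-1}\#\{i\le n:A_i^\top\omega\le t\}-R(\omega)\right|\le C|t|+o(1)\quad\text{uniformly in }\omega\in\Sp,\ t\in\R .
\end{equation}
Thus Assumption \ref{assfixed} holds almost surely for all large $n$. When it fails, we set $\kappa_n=\infty$.

Write $u_J=\omega_J/\delta_J$ with $\omega_J\in\Sp$ and $\delta_J>0$. Then $\delta_J\omega_J$ is the point closest to the origin on the hyperplane through $A_J=(A_j)_{j\in J}$. Call $J$ \emph{central} if $\delta_J\omega_J\in\conv(A_J)$. We use two integral formulas, valid for nonnegative Borel functions $\varphi$:
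\begin{align}
\int_\Sp\int\varphi(x,\omega)\,\lambda_\omega(dx)\,d\omega&=\int|x|^{-1}\int_{\Sp\cap x^\perp}\varphi(x,\omega)\,d\omega\,\lambda(dx),\label{fubini}\\
\E\left[\varphi(A_J)\one\{\delta_J\le1/2\}\right]&=(q-1)!\int_\Sp\int_0^{1/2}\!\!\int\varphi(x)\Delta(x)\,\mu_{\omega,\delta}^{\otimes q}(dx)\,d\delta\,d\omega .\label{BP}
\end{align}
For continuous $\varphi$ of compact support, avoiding $\tilde\omega=0$ in case (ii), both sides of \eqref{fubini} are the limit of $(2\epsilon)^{-1}\iint\varphi\one\{|x^\top\omega|<\epsilon\}\,d\lambda\,d\omega$. This identifies the two measures.

In case (i), \eqref{BP} is the affine Blaschke--Petkantschin formula \citep{Schneider2008}. The following derivation covers both cases. Take $\varphi(x,u)$ continuous, with compact support on which $\det x\ne0$ and $\tau_{u/|u|}$ is defined. Let $\epsilon\to0$ in
\[
\iint\varphi(x,u)\,|\det x|\prod_{j=1}^q\frac{\one\{|x_j^\top u-1|<\epsilon\}}{2\epsilon}\,du\,\lambda^{\otimes q}(dx).
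\]
Integrating first over $u$ gives the limit $\int\varphi(x,u(x))\lambda^{\otimes q}(dx)$, where $x_j^\top u(x)=1$ for all $j$. Integrating first over $x$, with $u=\omega/\delta$, gives $\delta^q$ times an integral against the translate of $\lambda_\omega^{\otimes q}$. Now substitute $du=\delta^{-q-1}d\delta\,d\omega$ and $|\det x|=(q-1)!\,\delta\Delta(x)$, and multiply the resulting identity of measures by $\prod_jg(x_j)$. The tuples left out in case (ii) have $\delta_J=1$, so \eqref{BP} follows.

\begin{lemma}\label{LemPositive}
Under Assumption \ref{assdesign}, $\int_{\{R<r\}}\gamma(\omega)\,d\omega>0$ for every $r>R_*$.
\end{lemma}

\begin{proof}
For $\lambda_\omega^{\otimes q}$-almost every tuple, any $q-1$ of its vectors are linearly independent. Its unique linear dependence then has no zero coefficient, so some change of signs turns it into a nondegenerate simplex containing $0$. Null sets of $\mu_{\omega,0}^{\otimes q}$ are preserved by changes of sign. Hence $\gamma(\omega)>0$ whenever $\mu_{\omega,0}\ne0$, and $\int_\Sp\gamma>0$ by \eqref{fubini}.

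Suppose that $\gamma=0$ almost everywhere on the open set $\{R<r\}$. By \eqref{fubini}, for each open cap in this set, $A^\perp$ almost surely misses the cap, so $R$ is constant on it. Then $\{R=R_*\}$ is both open and closed, and so equals $\Sp$. This contradicts $\int_\Sp\gamma>0$.
\end{proof}

The next lemma uses the method of \citet{Silverman1978} and \citet{Grimmett2003} for nearly degenerate random triangles.

\begin{lemma}\label{LemCount}
Suppose that Assumption \ref{assdesign} holds. Let $\epsilon_n\to0$, let $0\le k_1\le k_2$ be bounded Borel functions on $\Sp$, and put $\nu=\int(k_2-k_1)\gamma\,d\omega$. Let $Q_n$ be the number of central sets $J$ with $k_1(\omega_J)<\delta_J/\epsilon_n\le k_2(\omega_J)$.
\begin{enumerate}
\item[(a)] If $\epsilon_n=n^{-q}$, then $P_O(Q_n=0)\to e^{-\nu}$.
\item[(b)] If $n^q\epsilon_n\to\infty$ and $\nu>0$, then $P_O(Q_n=0)\to0$.
\item[(c)] For fixed $K>0$, with probability tending to one, every $J$ with $\delta_J\le Kn^{-q}$ is admissible if and only if it is central.
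\end{enumerate}
\end{lemma}

\begin{proof}
In \eqref{BP}, put $\delta=\epsilon_nt$ and write the points as $x_j+\delta\tau_\omega$ with $x_j\in\omega^\perp$. For almost every $(\omega,x)$, the function $g$ is continuous at each $x_j$, by \eqref{fubini}, and any $q-1$ of the $x_j$ are linearly independent. If $\Delta(x)>0$, the origin is then either interior to $\conv(x)$ in $\omega^\perp$, or outside $\conv(x)$. The translated tuple is central exactly when $\delta(\omega-\tau_\omega)\in\conv(x)$. For small $\delta$, it is therefore central in the first case and not in the second. Apply dominated convergence, first in $x$ using the envelope, and then in $(\omega,t)$ using \eqref{slice}. This gives
\[
\E Q_n=n^q\epsilon_n\{\nu+o(1)\}.
\]

Fix $L>0$. Let $E_J$ be the event that $J$ is counted in $Q_n$, that $|A_j|<L$ for $j\in J$, and that every $q-1$ of these vectors span a parallelepiped of volume greater than $1/L$. Let $Q_n^L=\sum_J\one(E_J)$. The added conditions are open, so Fatou's lemma gives $\liminf_n\E Q_n^L/(n^q\epsilon_n)\ge\nu_L$, where $\nu_L\uparrow\nu$ as $L\to\infty$.

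On $E_J$ we have $|\det A_J|\le C_L\epsilon_n$, so each $A_j$, $j\in J$, lies within $C_L\epsilon_n$ of the linear span of the others. For $J\ne J'$, condition on all observations except one in $J'\setminus J$, and use \eqref{slab}. This gives $P_O(E_J\cap E_{J'})\le C_L\epsilon_nP_O(E_J)\le C_L\epsilon_n^2$. Hence
\[
\sigma_n:=\sum_{J\cap J'\ne\emptyset}P_O(E_J)P_O(E_{J'})+\sum_{J\cap J'\ne\emptyset,\,J\ne J'}P_O(E_J\cap E_{J'})\le C_Ln^{2q-1}\epsilon_n^2 .
\]
Each $E_J$ is independent of the family $\{E_{J'}:J'\cap J=\emptyset\}$. In this situation, Theorem 1 of \citet{Arratia1989} gives $|P_O(Q_n^L=0)-\exp(-\E Q_n^L)|\le\sigma_n$. When $\epsilon_n=n^{-q}$, we have $\sigma_n\to0$ and $\limsup_n\E(Q_n-Q_n^L)\le\nu-\nu_L$. Letting $L\to\infty$ proves (a). For (b), choose $L$ with $\nu_L>0$ and apply Chebyshev's inequality, using $\text{Var}(Q_n^L)\le\E Q_n^L+\sigma_n$.

For (c), apply \eqref{BP} to the expected number of sets that violate the claim. By the same dominated convergence, it suffices to fix $(\omega,x,t)$ as above, set $\delta=tn^{-q}$ and $A_j=x_j+\delta\tau_\omega$ for $j\le q$, and show that the conditional probability of a violation by $J=\{1,\ldots,q\}$ tends to zero.

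Suppose that $0$ is interior to $\conv(x)$. Almost surely some $i>q$ has $A_i^\top\omega<0$. The point $\delta A_i/(A_i^\top\omega)$ is a negative multiple of $A_i$, lies on the hyperplane through $A_J$, and tends to zero. For large $n$ it belongs to $\conv(A_J)$, so $J$ is admissible as well as central.

Suppose instead that $0\notin\conv(x)$, and choose $d$ with $d^\top x_j\ge2$ for all $j\le q$. Then $A_j^\top(\omega-\delta d)<0$ for $j\in J$ and large $n$. By \eqref{slab}, with probability $1-O(n^{3/2-q})-o(1)$, every $i$ with $q<i\le n$ satisfies $|A_i|\le\sqrt n$ and $|A_i^\top\omega|>\delta(1+|d|\sqrt n)$. On that event, $A_i^\top(\omega-\delta d)<0$ whenever $A_i^\top\omega\le\delta$. So $J$ is neither admissible nor central.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLimit}]
We have $0<\Lambda<\infty$ by Lemma \ref{LemPositive} and the boundedness of $\gamma$. Note that
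\[
\#\{i:A_i^\top\omega_J\le0\}\le N(u_J)\le\#\{i:A_i^\top\omega_J\le\delta_J\},\qquad\delta_JD(u_J)^+=\{H_n(\omega_J)-\delta_J\}^+ .
\]
Fix $0<\eta<R_*$. By \eqref{GC} and Assumption \ref{assextreme}, with probability tending to one,
\begin{align*}
N(u_J)&\ge n\{R(\omega_J)-\eta\},&\delta_JD(u_J)^+&\le\beta_n\{H(\omega_J)+\eta\}&&\text{for all }J,\\
N(u_J)&\le n\{R(\omega_J)+\eta\},&\delta_JD(u_J)^+&\ge\beta_n\{H(\omega_J)-\eta\}^+&&\text{if }\delta_J\le1/n .
\end{align*}
Put $k_+=t(H+\eta)/(R-\eta)$ and $k_-=t(H-\eta)^+/(R+\eta)$. On this event, and for large $n$, the inequality $n^{q-1}\beta_n\kappa_n\le t$ implies that some admissible $J$ has $n^q\delta_J\le k_+(\omega_J)$. Conversely, it holds if some admissible $J$ has $n^q\delta_J\le k_-(\omega_J)$. By Lemma \ref{LemCount}(a) and (c), all limit points of $P_O(n^{q-1}\beta_n\kappa_n>t)$ lie between $\exp(-\int k_+\gamma)$ and $\exp(-\int k_-\gamma)$. Letting $\eta\to0$ proves (a).

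For (b), let $D_n^*$ be the maximum of $D(u_J)$ over admissible $J$ in a sample of size $n$. Adding observations preserves admissibility and cannot decrease $D$, so it cannot decrease $D^*_n$. If $D_n^*>0$, then $\kappa_n\le n/D_n^*$. By (a) and the lower bound on $N(u_J)$, there is $c>0$ with $P_O(D_k^*\ge ck^q)\ge1/2$ for all large $k$. Split the sample into $\lfloor n/k\rfloor$ disjoint blocks of size $k=\lceil\{n/(cp)\}^{1/q}\rceil$. If the event $D_k^*\ge ck^q$ occurs in any block, then $\kappa_n\le p$. Hence $P_O(\kappa_n>p)\le2^{-\lfloor n/k\rfloor}$. The Borel--Cantelli lemma, applied for $p=1,1/2,1/3,\ldots$, and Theorem \ref{ThmIndex} complete the proof.
\end{proof}

\begin{assumption}[Further assumption for Theorem \ref{ThmMC}]\label{assoutcome}
The outcome $Y$ has moments of all orders, and has a conditional density given $(X,Z)$ that is bounded by a constant.
\end{assumption}

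\begin{proof}[Proof of Theorem \ref{ThmMC}]
Put $T_n=\sqrt n\{\theta(w)-\hat\theta_n\}$, and write
\[
\theta(w)=\sum_i(2Z_i-1)Y_i\,\zeta_i(w),\qquad\zeta_i(w)=w_i\{1+e^{-A_i^\top h(w)}\},\qquad\zeta(w)=\max_i\zeta_i(w).
\]
The positive numbers $\zeta_i$ do not involve the outcomes. The function $\E\,l(A^\top h)$ is strictly convex and coercive, so $\hat h_n\to h_0$ almost surely, and $\hat\theta_n$ converges. Almost surely, for all large $n$, we have $\max_i|Y_i|\le n$ and $\max_i|X_i|\le\log n$. Therefore
\begin{equation}\label{crude}
\max\{\zeta(w),|\theta(w)|,|T_n|\}\le n^{2+|h(w)|}\qquad\text{for all }w .
\end{equation}

\emph{Step 1: an upper bound for the tail of $h(w)$.} For $0<r<R_*$, there is an integer $t_0\ge2$ such that almost surely, for all large $n$,
\begin{equation}\label{upper}
P_W\{|h(w)|\ge t\}\le t^{-rn}\qquad\text{for all }t\ge t_0 .
\end{equation}
To see this, fix $r'\in(r,R_*)$ and let $k=\lceil r'n\rceil$. By \eqref{GC} there is $\eta>0$ such that, eventually,
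\begin{equation}\label{many}
\#\{i:A_i^\top\omega\le-\eta\}\ge k\qquad\text{for all }\omega\in\Sp .
\end{equation}
The minimal loss is at most $l(0)<1$, and $l(y)\ge y^-$. So if $|h(w)|\ge t$, some $k$ of the weights have sum at most $1/(\eta t)$. A given sum of $k$ weights has the $\text{Beta}(k,n-k)$ law, and is at most $y<1$ with probability $P\{\text{Bin}(n-1,y)\ge k\}\le2^ny^k$. A union bound gives $P_W\{|h(w)|\ge t\}\le4^n(\eta t)^{-r'n}$ for $t>1/\eta$, which implies \eqref{upper}.

\emph{Step 2: a lower bound for the tail of $\zeta(w)$.} For $r>R_*$ and $0<\alpha<q$, there are constants $c_1,C_1>0$ and $s_0\ge1$ such that, with probability tending to one,
\begin{equation}\label{lower}
P_W\{\zeta(w)\ge\exp(c_1sn^\alpha)\}\ge e^{-C_1sn}\,n^{-\alpha rn}\qquad\text{for all }s\ge s_0 .
\end{equation}
Fix $r''\in(R_*,r)$, and apply Lemmas \ref{LemPositive} and \ref{LemCount}(b) with $\epsilon_n=n^{-\alpha}$, $k_1=\one\{R<r''\}$ and $k_2=2k_1$. With probability tending to one, there is a central $J$ with $R(\omega_J)<r''$ and $\delta=\delta_J\in(n^{-\alpha},2n^{-\alpha}]$. By \eqref{GC}, we may assume that $G=\{i:A_i^\top u_J<1\}$ has at most $rn$ elements. We may also assume \eqref{many} and $\sum_i|A_i|\le Cn$.

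Consider the event that
\[
\xi_i\in[n,2n]\ \text{ for }i\in J,\qquad\xi_i\in[\delta e^{-2s},2\delta e^{-2s}]\ \text{ for }i\in G,\qquad\xi_i\in[1,2]\ \text{ otherwise}.
\]
Its probability is at least $e^{-Cn}(\delta e^{-2s})^{|G|}\ge e^{-C_1sn}n^{-\alpha rn}$. On this event, let $\mathcal L(h)=\sum_i\xi_i\,l(A_i^\top h)$. The bounds $l(y)\le e^{-y}$ and $l(y)\le1+|y|$ give
\[
\mathcal L(su_J)\le2(q+1)ne^{-s}+2\delta e^{-2s}\sum_i(1+s|A_i|/\delta)\le Cne^{-s}.
\]
Since $J$ is central, $\min_{j\in J}A_j^\top h\le\delta|h|$ for every $h$. Hence
\[
\mathcal L(h)\ge n\,l(\delta|h|)\ge ne^{-\delta|h|}/2 .
\]
Comparing the two bounds at the minimizer gives $\delta|h(w)|\ge s/2$ once $s_0$ is large, so $|h(w)|\ge sn^\alpha/4$. By \eqref{many}, some $i$ has $-A_i^\top h(w)\ge\eta sn^\alpha/4$. Every weight is at least $cn^{-1-\alpha}e^{-2s}$. Thus $\zeta(w)\ge\exp(\eta sn^\alpha/8)$ for large $n$, uniformly in $s\ge s_0$. This proves \eqref{lower}.

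\emph{Step 3: proof of (a).} By \eqref{crude}, $|\theta(w)|>\exp(n^\alpha)$ implies $|h(w)|\ge n^\alpha/\log n-2$. The upper bound follows from \eqref{upper} on letting $r\uparrow R_*$.

For the lower bound, we exclude cancellation by using the outcomes. Given the covariates, treatments and weights, the $Y_i$ are independent with bounded densities. So for coefficients $d_i$ that depend only on those variables,
\begin{equation}\label{anti}
P\Big(\Big|\sum_id_iY_i\Big|\le y\ \Big|\ \text{covariates, treatments, weights}\Big)\le\frac{Cy}{\max_i|d_i|}.
\end{equation}
Let $\mathcal G=\{w:\zeta(w)\ge\exp(2n^\alpha)\}$. By \eqref{anti} and Fubini's theorem, the conditional expectation of $P_W\{\mathcal G,\ |\theta(w)|\le\exp(n^\alpha)\}$ given covariates and treatments is at most $C\exp(-n^\alpha)P_W(\mathcal G)$. By Markov's inequality, $P_W\{|\theta(w)|>\exp(n^\alpha)\}\ge P_W(\mathcal G)/2$ with probability tending to one. Apply \eqref{lower} with $s=\max(s_0,2/c_1)$, and let $r\downarrow R_*$.

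\emph{Step 4: proof of (b).} We argue along almost every data sequence. On the unit ball about $h_0$, the functions $m$ and $\psi$ and their first two derivatives are bounded by a multiple of
\[
\bar F(O)=(1+|Y|)(1+|X|)^3\exp\{(|h_0|+1)|X|\},
\]
which has moments of all orders. Write $\mathbb P_n$ and $\mathbb P_n^w$ for the unweighted and weighted empirical measures, and $\mathbb G_n=\sqrt n(\mathbb P_n^w-\mathbb P_n)$. For any function $\varphi$, which may depend on the data,
\begin{equation}\label{multiplier}
(\Gamma/n)\,\mathbb G_n\varphi=n^{-1/2}\sum_i(\xi_i-1)\{\varphi(O_i)-\mathbb P_n\varphi\}.
\end{equation}
The two factors on the left are independent, and $\E_W(\Gamma/n)^k\ge1$. The Marcinkiewicz--Zygmund inequality therefore gives $\E_W|\mathbb G_n\varphi|^k\le C_k\mathbb P_n|\varphi|^k$ for $k\ge2$.

Let $\mathcal E_n$ be the event that $|\mathbb G_n\varphi|\le n^{1/8}$ when $\varphi$ is $\bar F$, or is $m$, $\psi$ or one of their first derivatives evaluated at $\hat h_n$. Then $P_W(\mathcal E_n^c)=O(n^{-k})$ for every $k$. Let $\hat M$ and $\hat U$ be the empirical versions of $M$ and $U$ at $\hat h_n$. They converge to $M$ and $U$, and $U$ is negative definite. On $\mathcal E_n$, uniformly in $|d|\le n^{-1/3}$,
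\begin{align*}
\mathbb P_n^w\psi(\cdot;\hat h_n+d)&=n^{-1/2}\mathbb G_n\psi(\cdot;\hat h_n)+\hat Ud+O(n^{-2/3}),\\
\mathbb P_n^wm(\cdot;\hat h_n+d)&=\hat\theta_n+n^{-1/2}\mathbb G_nm(\cdot;\hat h_n)+\hat Md+O(n^{-2/3}).
\end{align*}
The first expression has negative inner product with $d$ when $|d|=n^{-1/3}$ and $n$ is large. By convexity, $|h(w)-\hat h_n|<n^{-1/3}$. Solving the score equation for $d$ and substituting gives, uniformly on $\mathcal E_n$,
\[
T_n=\mathbb G_n\varphi_n+O(n^{-1/6}),\qquad\varphi_n=m(\cdot;\hat h_n)-\hat M\hat U^{-1}\psi(\cdot;\hat h_n).
\]
The empirical variance of $\varphi_n$ tends to $V$, and $|\varphi_n|\le C\bar F$. By \eqref{multiplier} and Lyapunov's theorem, $\mathbb G_n\varphi_n$ converges in law to $\mathcal N(0,V)$. Its moments of every order are bounded, so all moments of $T_n\one(\mathcal E_n)$ converge to those of $\mathcal N(0,V)$.

For large $n$ we have $|h(w)|\le n^\alpha$ on $\mathcal E_n$. On the complement, \eqref{crude} and \eqref{upper} give
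\[
\E_W\left[|T_n|^k\,\one\{\mathcal E_n^c,\ |h(w)|\le n^\alpha\}\right]\le n^{k(2+t_0)}P_W(\mathcal E_n^c)+n^{k(2+n^\alpha)}2^{-rn}.
\]
This tends to zero because $\alpha<1$, which proves (b).

\emph{Step 5: proof of (c).} Below the threshold, choose $\alpha<1$ and $r<R_*$ with $\alpha r>\limsup_n\log B/(n\log n)$. By \eqref{upper}, the probability that some draw has $|h(w^{(j)})|>n^\alpha$ is at most $Bn^{-\alpha rn}\to0$. We may thus replace each draw of $T_n$ by its truncated version. By (b) and Chebyshev's inequality, the first two sample moments of these versions converge to $0$ and $V$.

Above the threshold, choose $\alpha\in(1,q)$, $r>R_*$ and $\epsilon>0$ with $\alpha rn\log n\le(1-\epsilon)\log B$ for large $n$. In \eqref{lower}, take $s=\max\{s_0,\,2\log B/(c_1n^\alpha)\}$. Then $sn=o(\log B)$, so with probability tending to one
\[
B\,P_W\{\zeta(w)\ge B^2\}\ge B^{\epsilon-o(1)}\to\infty .
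\]
Hence, with probability tending to one, $\zeta_i(w^{(j)})\ge B^2$ for some pair $(i,j)$. We take the first such pair, a choice that does not involve the outcomes. By \eqref{crude} and \eqref{upper}, we also have $\zeta(w^{(1)})\le n^{2+t_0}\le B$ with probability tending to one.

The coefficient of $Y_i$ then has absolute value at least $B$ in $\bar\theta_B$, and at least $B^2-B$ in $\theta^{(j)}-\theta^{(1)}$. By \eqref{anti}, with probability tending to one, $|\bar\theta_B|\ge\sqrt B$ and $|\theta^{(j)}-\theta^{(1)}|\ge B$. The latter gives $S_B^2\ge(\theta^{(j)}-\theta^{(1)})^2/(2B)\ge B/2$.
\end{proof}

\end{document}
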